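\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\uL}{\underline{L}}

\title{Hypoellipticity of the Monge--Amp\`ere Equations\\ of Time-Inconsistent Optimal Stopping under a Curvature Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal stopping with a constraint on the expected stopping time leads to an HJB equation of homogeneous Monge--Amp\`ere type, which is degenerate at every point. We show that its lower-order terms can nevertheless force $C^\infty$ regularity. We work with smooth uniformly elliptic diffusions and bounded continuous payoffs on which the generator is locally bounded below. With a positive penalty on the variance of the stopping time, the value function is smooth and strictly concave at all positive budgets, and a smooth Markov feedback generates the unique optimal stopping time. With a stochastic discount factor satisfying a moment condition, the same holds wherever the budget binds, provided that at each point the risk premium has non-zero curl or an effective discount rate is positive. In dimension at least three this curvature condition is necessary and sufficient, both for regularity and for the existence of optimal stopping times, for all such payoffs. The undiscounted, unpenalized problem is a borderline case in which it fails. We also prove the regularity theorem for continuous viscosity solutions of a class of equations with non-linear lower-order terms, away from the half-lines on which they are affine.
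\end{abstract}

\section{Introduction}

An optimal stopping problem becomes time-inconsistent when its criterion depends non-linearly on an expectation, as in $\E[f(X_\tau)]+g(\E[\tau])$. Miller \cite{Miller} and Ankirchner, Klein and Kruse \cite{AKK} recover dynamic programming by fixing the budget $y=\E[\tau]$ and treating the expected remaining time as a controlled state. For Brownian motion the resulting equation is
\begin{equation}\label{Miller}
u_y=\sup_{\alpha\in\R^d}\left[\tfrac12\Delta_xu+\alpha\cdot D_xu_y+\tfrac12|\alpha|^2u_{yy}\right],\qquad u(x,0)=f(x).
\end{equation}
The aim of the method is to read off an optimal rule from the feedback $\alpha=-D_xu_y/u_{yy}$. This requires a smooth solution with $u_{yy}<0$. In \cite{Miller}, both the optimal Markov control and the Monge--Amp\`ere form of \eqref{Miller} are conditional on regularity.

In this paper we identify a mechanism which supplies this regularity in every dimension. Along an optimal path, the marginal value $u_y$ of the budget is a stochastic process. For \eqref{Miller} it is constant, so different levels of $u_y$ do not interact, and solutions need not be $C^2$. Discounting, risk premia and aversion to the variance of $\tau$ add lower-order terms which make $u_y$ move. Our condition says that $u_y$ can increase while the state runs around an infinitesimal loop. Under this condition we prove smoothness and strict concavity for a class of equations with non-linear lower-order terms. For discounted stopping problems in dimension $d\geq3$, we prove that the condition is also necessary. Section~\ref{S:Form} gives the precise hypotheses.

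We take the Legendre transform in $y$ and argue in three steps. (1) The transform has no kinks. This is the main step: after a blow-up, a one-sided exponential average of the derivative satisfies a linear differential inequality, even though the problem is non-linear and has a free boundary. (2) Subelliptic $L^p$ estimates improve continuity of the derivative to smoothness. (3) A strong maximum principle shows that a zero of the second derivative would create a kink.

Earlier work on these equations is based mainly on verification or on viscosity solutions. The verification theorem of \cite{AKK} starts from a sufficiently regular solution. Bayraktar and Yao \cite{BY} prove continuity, the dynamic programming principle and the viscosity property. For control under expectation constraints see \cite{BEI}, and \cite{BGMP}, where the equation is approximated by truncating the control. The principal part of \eqref{Miller} is that of Donaldson's geodesic equation in the space of volume forms \cite{Donaldson}. Solutions of the latter are $C^{1,1}$ \cite{Chu}, but smooth geodesics need not exist \cite{LV}.

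Several of our ideas have precedents. Lagrange duality for constrained stopping goes back to Kennedy \cite{Kennedy}. Duality is used to prove classical regularity in portfolio problems without a factor $x$ in \cite{BMZ,FGG}. Closest to our stopping application, Ferrari and Sch\"utz \cite{FS} apply H\"ormander's theorem to a linear dual stopping problem in the one-factor Kim--Omberg model. In the linear parabolic case, step (1) amounts to continuity of the temperature in the Stefan problem, due to Caffarelli and Friedman \cite{CF}; see also \cite{DP}. Smoothness caused by commutators in a degenerate non-linear equation is known from the Levi equation \cite{CLM}. To our knowledge, the non-linear regularity theorem and the exact criterion below are new.

Section~\ref{S:Form} sets up the problems and lists the results. Section~\ref{S:Dual} passes to the dual equation, and Section~\ref{S:Reg} proves regularity. Section~\ref{S:Stop} constructs optimal stopping times and proves necessity. Section~\ref{S:Rem} contains examples and remarks. Two technical estimates are proved in the appendices.

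\section{Problem Formulation}\label{S:Form}

Let $W$ be a $d$-dimensional Brownian motion. Stopping times refer to its augmented natural filtration. Let $\sigma$ (a $d\times d$ matrix), $\mu,\theta$ (vectors) and $r$ (a scalar) be smooth bounded functions on $\R^d$ with bounded derivatives, and suppose $a=\sigma\sigma^\top$ is uniformly elliptic. We write $D=D_x$, sum over repeated indices, and set
\[
\cL=\tfrac12a^{ij}\partial_{ij}+\mu\cdot D,\qquad b=\sigma^\top\theta,\qquad
\gamma=\tfrac12a^{ij}(\partial_i\theta_j+\theta_i\theta_j)+\mu\cdot\theta .
\]
The curl $(\partial_i\theta_j-\partial_j\theta_i)_{i,j}$ is denoted by $d\theta$. The state and the discount factor are
\[
dX=(\mu+a\theta)(X)\,dt+\sigma(X)\,dW,\qquad dM=-M\big(r(X)\,dt+b(X)\cdot dW\big),\quad M_0=1.
\]
For the stopping problems we assume the moment condition $r\geq\epsilon_0|b|^2$ for some $\epsilon_0>0$. In Stratonovich form,
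\begin{equation}\label{logM}
-d\log M=\theta(X)\circ dX+\rho(X)\,dt,\qquad \rho:=r-\gamma .
\end{equation}
We call $\rho$ the effective discount rate.

A payoff $f$ is \emph{admissible} if it is bounded and continuous and the distribution $\cL f$ is locally bounded below. This includes all bounded $C^2$ functions and all bounded locally semiconvex functions.

\begin{defn}
For $y\geq0$, the discounted problem is
\begin{equation}\tag{D}
w(x,y)=\sup\{\E^x[M_\tau f(X_\tau)] : \E^x[\tau]=y\}.
\end{equation}
Its budget binds on the set $\cB=\{(x,y): y>0,\ \sup_{y'\leq y}w(x,y')<\sup_{y'\geq0}w(x,y')\}$. For $r\equiv0$, $\theta\equiv0$ and $\eta>0$, the variance-penalized problem is
\begin{equation}\tag{V}
w(x,y)=\sup\{\E^x[f(X_\tau)-\eta\tau^2] : \E^x[\tau]=y\},
\end{equation}
and in this case we set $\cB=\R^d\times(0,\infty)$.
\end{defn}

The curvature condition for (D) is
\begin{equation}\label{C}\tag{C}
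\text{at every }x\in\R^d,\qquad d\theta(x)\neq0\quad\text{or}\quad\rho(x)>0 .
\end{equation}
Both problems lead to equations of the form
\begin{equation}\label{HJB}
\sup_{\alpha\in\R^d}\cL^\alpha u+F(x,y,u,u_y)=0\quad\text{in }O\times(0,\infty),
\end{equation}
where $O\subset\R^d$ is open and
\[
\cL^\alpha u=\cL u+\alpha\cdot(\sigma^\top Du_y-b\,u_y)+\tfrac12|\alpha|^2u_{yy}.
\]
Here $F(x,y,u,p)=-p-ru$ for (D), and $F=-p-2\eta y$ for (V).

\begin{defn}
A function $u\in C(O\times[0,\infty))$ is a viscosity solution of \eqref{HJB} if the following hold at every point with $y>0$.
\begin{enumerate}
\item If a smooth $\psi$ touches $u$ from below, then $\cL^\alpha\psi+F(x,y,u,\psi_y)\leq0$ for all $\alpha$.
\item If a smooth $\psi$ with $\psi_{yy}<0$ touches $u$ from above, then $\sup_\alpha\cL^\alpha\psi+F(x,y,u,\psi_y)\geq0$.
\end{enumerate}
\end{defn}

This is implied by the usual definitions for unbounded controls. As observed in \cite{Miller}, the first property forces $\psi_{yy}\leq0$, and hence $u(x,\cdot)$ is concave. We write $\partial_y^-u$ for its left derivative and $u_y(x,\infty)\in[-\infty,\infty)$ for its slope at infinity.

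\begin{assumption}\label{A}
The function $F$ is smooth on $O\times[0,\infty)\times\R^2$ and convex in $p$, and $F_p\leq0$ when $y=0$. A level $\lambda_*\in[-\infty,\infty)$ is given, with $\lambda_*\geq0$ unless $\theta\equiv0$. At each $x\in O$, either $d\theta(x)\neq0$ or
\[
\kappa:=-F_y-pF_u-p\gamma>0\qquad\text{for all }y\geq0,\ u\in\R,\ p>\lambda_* .
\]
\end{assumption}

For (D) we take $\lambda_*=0$. Then $\kappa=p\rho$, and Assumption~\ref{A} is exactly \eqref{C}. For (V) we take $\lambda_*=-\infty$, and the assumption holds because $\kappa=2\eta$. We prove the following.
\begin{enumerate}
\item Under Assumption~\ref{A}, every viscosity solution with $\cL u(\cdot,0)$ locally bounded below is $C^\infty$, with $u_{yy}<0$, wherever $\partial_y^-u>\max(\lambda_*,u_y(x,\infty))$ (Theorem~\ref{T:PDE}).
\item For admissible payoffs, in (V), and in (D) under \eqref{C}, the value function is smooth on $\cB$ and a smooth feedback generates the unique optimal stopping time (Theorem~\ref{T:Stop}).
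\item If $d\geq3$ and \eqref{C} fails, then strict concavity and existence both fail in (D) for some admissible payoff (Theorem~\ref{T:Nec} and Corollary~\ref{C:iff}).
\end{enumerate}

\section{Equivalent Dual Problem}\label{S:Dual}

Our goal in this section is to turn \eqref{HJB} into an obstacle problem whose second-order part is linear. We repeatedly use two facts about a linear operator $A=\frac12\mathrm{Tr}(\Sigma\Sigma^\top D^2)+\beta\cdot D$ with smooth coefficients and $\Sigma$ of constant rank. Let $v$ and $k$ be continuous.
\begin{itemize}
\item The inequality $Av+k\leq0$ holds in the viscosity sense if and only if it holds in distributions \cite{Ishii}.
\item If it holds, then $v(Z_t)+\int_0^tk(Z)$ is a supermartingale until the $A$-diffusion $Z$ leaves a compact subset of the domain \cite{Lions}.
\end{itemize}

For functions of $(x,\lambda)$, define
\[
\cP=\cL+\lambda\,a\theta\cdot D\partial_\lambda+\tfrac12\lambda^2|b|^2\partial_\lambda^2,\qquad
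F[V]=F(x,-V_\lambda,V-\lambda V_\lambda,\lambda).
\]
Suppose $\phi$ is smooth with $\phi_{\lambda\lambda}>0$, and define $\psi(x,y)=\phi(x,\lambda)+\lambda y$ at $y=-\phi_\lambda(x,\lambda)$. Then $\psi_y=\lambda$, $D\psi=D\phi$, and
\[
\psi_{yy}=-\frac1{\phi_{\lambda\lambda}},\qquad D\psi_y=-\frac{D\phi_\lambda}{\phi_{\lambda\lambda}},\qquad
D^2\psi=D^2\phi-\frac{D\phi_\lambda\otimes D\phi_\lambda}{\phi_{\lambda\lambda}} .
\]
Maximizing the quadratic in $\alpha$ gives
\begin{equation}\label{Leg}
\sup_\alpha\cL^\alpha\psi=\cP\phi,\qquad\text{attained at }\alpha=-\sigma^\top D\phi_\lambda-\lambda\phi_{\lambda\lambda}b .
\end{equation}

\begin{defn}
Let $\cD\subset O\times(\lambda_*,\infty)$ be an open set which contains $\{x\}\times[\lambda,\infty)$ whenever it contains $(x,\lambda)$. We call $V\in C(\cD)$ a dual solution if each $V(x,\cdot)$ is convex, non-increasing and bounded below, the distribution $\cP V$ belongs to $L^\infty_\loc$, and
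\[
\cP V+F[V]\leq0\ \text{ a.e.},\qquad\text{with equality a.e.\ on }\{V_\lambda<0\}.
\]
\end{defn}

The supersolution part of the next result is a version of Kiselman's minimum principle \cite{Kiselman}.

\begin{prop}\label{P:Dual}
Suppose Assumption~\ref{A} holds. Let $u$ be a viscosity solution of \eqref{HJB}, and suppose $\cL f$ is locally bounded below, where $f=u(\cdot,0)$. Then
\[
V(x,\lambda)=\max_{y\geq0}\,[u(x,y)-\lambda y]
\]
is a dual solution on $\cD=\{(x,\lambda):\lambda>\max(\lambda_*,u_y(x,\infty))\}$.
\end{prop}

\begin{proof}
At a point of $\cD$ there is $\bar y$ with $u(x,\bar y+1)-u(x,\bar y)<\lambda$, and this inequality persists nearby. Hence $\cD$ is open, the maximizers are locally bounded, and $V$ is continuous. Clearly $V$ is convex and non-increasing in $\lambda$, and $V\geq f$. The set of maximizers is the negative of the subdifferential of $V(x,\cdot)$, and it is upper semicontinuous in $(x,\lambda)$.
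\begin{enumerate}
\item \emph{Lower bounds.} Let $\phi$ touch $V$ from above at $(x_0,\lambda_0)$. At that point $\phi_{\lambda\lambda}\geq0$, and $y_0=-\phi_\lambda$ is the unique maximizer. If $y_0=0$, then $\phi$ also touches $f$ from above, so $\cP\phi\geq-C$ with $C$ locally uniform.

If $y_0>0$, add $\delta(\lambda-\lambda_0)^2$ to $\phi$. The function $\psi$ of \eqref{Leg} then satisfies $\psi\geq V+\lambda y\geq u$ near $(x_0,y_0)$, with equality at that point. Using the subsolution property and letting $\delta\to0$, we get $\cP\phi+F[\phi]\geq0$.

Thus $\cP V$ is locally bounded below. Moreover, if $V_\lambda(z_0)$ exists and is negative, then for each $\epsilon>0$ we have $\cP V\geq-F[V](z_0)-\epsilon$ near $z_0$.

\item \emph{Linearization.} Fix $z_0=(x_0,\lambda_0)\in\cD$ and a small ball $B$ around $x_0$. Let $J$ be a bounded, relatively open interval of $[0,\infty)$ containing the maximizers at $z_0$. By concavity and continuity, the slopes of $u$ in $y$ are at least some constant $-C_0$ on $B\times J$. With infima and oscillation taken over $(x,y)\in B\times J$, and with $F$ and $F_p$ evaluated at $(x,y,u(x,y),\lambda_0)$, put
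\[
c=\inf F_p,\qquad k=\inf F-c\lambda_0-(C_0+|\lambda_0|)\operatorname{osc}F_p .
\]
Convexity gives $F(x,y,u(x,y),p)\geq cp+k$ for $p\geq-C_0$. Therefore
\begin{equation}\label{lin}
\cL^\alpha u+cu_y+k\leq0\quad\text{in the interior of }B\times J,\text{ for every }\alpha\in\R^d .
\end{equation}
Note that $c\leq0$ if $0\in J$.

\item \emph{Upper bounds.} We claim that $\cP V+c\lambda+k\leq0$ near $z_0$. The operator $\cP$ generates
\[
d\tilde X=\mu\,dt+\sigma\,dW,\qquad\tilde\Lambda=\lambda\mathcal E,\qquad d\mathcal E=\mathcal E\,b(\tilde X)\cdot dW,\quad\mathcal E_0=1 .
\]
Choose a compact neighborhood of $z_0$, lying over $B$, on which all maximizers belong to a compact subinterval of $J$. Start from an interior point $(x,\lambda)$. Let $\tau$ be the minimum of $h>0$ and the exit time from any smaller neighborhood of $(x,\lambda)$. Let $\xi$ be $\delta>0$ plus the largest maximizer at $(\tilde X_\tau,\tilde\Lambda_\tau)$, and define
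\[
Y_t=\mathcal E_t^{-1}\,\E\big[\mathcal E_\tau\big(\xi-c(\tau-t)\big)\mid\mathcal F_t\big],\qquad t\leq\tau .
\]
By martingale representation, $dY=c\,dt+\alpha_t\cdot(dW-b\,dt)$ for some process $\alpha$. For small $h$ and $\delta$, the process $Y$ stays in a compact subset of the interior of $J$. Here we use $c\leq0$ when $0\in J$.

By \eqref{lin}, $u(\tilde X_t,Y_t)+kt$ is a supermartingale. Indeed, this holds up to exit from compact sets for constant controls, hence for step controls by conditioning, and hence for $\alpha$ by approximation in probability. Also $\lambda Y_0=\E[\tilde\Lambda_\tau\xi-c\int_0^\tau\tilde\Lambda\,dt]$. Consequently
\[
V(x,\lambda)\geq u(x,Y_0)-\lambda Y_0\geq
\E\Big[u(\tilde X_\tau,\xi)-\tilde\Lambda_\tau\xi+\int_0^\tau(c\tilde\Lambda+k)\,dt\Big].
\]
As $\delta\to0$, the first two terms on the right tend to $V(\tilde X_\tau,\tilde\Lambda_\tau)$. It\^o's formula for test functions now proves the claim.

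In particular $\cP V$ is locally bounded above. If $V_\lambda(z_0)$ exists, we may shrink $B\times J$ to a point, and then $c\lambda_0+k\to F[V](z_0)$. So for each $\epsilon>0$ we have $\cP V\leq-F[V](z_0)+\epsilon$ near $z_0$.
\end{enumerate}
Hence $\cP V\in L^\infty_\loc$, and the required relations hold at each Lebesgue point of $\cP V$ at which $V_\lambda$ exists.
\end{proof}

\section{Smoothness and Strict Concavity}\label{S:Reg}

Throughout this section Assumption~\ref{A} holds and $V$ is a dual solution. We use the coordinate $s$ given by $\lambda=s$ if $\theta\equiv0$, and by $\lambda=e^s$ otherwise. Write $\lambda'=d\lambda/ds$ and
\[
Z_j=\partial_j+\theta_j\partial_s,\qquad\cQ=\tfrac12a^{ij}Z_iZ_j+\mu^jZ_j .
\]
Then $\cP=\cQ-\gamma\partial_s$, and the coefficients of these operators do not depend on $s$. We have
\[
\cP V+F[V]=\cQ V+G(x,s,V,V_s),\qquad
G(x,s,v,q):=F\Big(x,-\frac q{\lambda'},v-\frac{\lambda q}{\lambda'},\lambda\Big)-\gamma q ,
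\]
and $G_q=\kappa/\lambda'$. So at each $x$, either $d\theta(x)\neq0$ or $G_q>0$.

\subsection{Absence of Kinks}

We begin with a form of the strong maximum principle.

\begin{lem}\label{L:Prop}
Let $v\geq0$ be continuous near $z_0=(x_0,s_0)$, with $v(z_0)=0$. Suppose $\cQ v+cv_s\leq Cv$, where $c$ is smooth and $C$ is a constant. If $c(z_0)>0$ or $d\theta(x_0)\neq0$, then $v(x_0,s)=0$ for all $s>s_0$ close to $s_0$.
\end{lem}

\begin{proof}
The diffusion generated by $\cQ+c\partial_s$ consists of an $\cL$-diffusion $\tilde X$ and a component $S$ with $dS=\theta(\tilde X)\circ d\tilde X+c\,dt$. Start it at $z_0$ and stop it on leaving a small ball. Then $e^{-Ct}v(\tilde X_t,S_t)$ is a non-negative supermartingale starting from zero, so it vanishes. Since $\sigma$ is invertible, the support theorem \cite{SV} shows that $v=0$ along every piecewise smooth curve in the ball which starts at $z_0$ and satisfies $\dot s=\theta(x)\cdot\dot x+c$.

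If $c(z_0)>0$, take $x\equiv x_0$. If $d\theta(x_0)\neq0$, let $x$ run around a small loop based at $x_0$ with speed tending to infinity. This gives $v(x_0,s_0+\oint\theta)=0$. By Stokes' theorem, the integrals over suitably oriented small circles through $x_0$ fill an interval $[0,\delta]$.
\end{proof}

\begin{prop}\label{P:Kink}
The derivative $V_\lambda$ exists and is continuous on all of $\cD$.
\end{prop}

\begin{proof}
By convexity it suffices to prove existence. Suppose that at $z_0=(x_0,s_0)$ the one-sided $s$-derivatives are $q_-<q_+\leq0$. By convexity in $\lambda$, all limit points of $V_s(z)$ as $z\to z_0$ lie in $[q_-,q_+]$.
\begin{enumerate}
\item Put $G^0(q)=G(z_0,V(z_0),q)$ and
\[
m=V_s-q_-,\qquad R=\cQ V+G^0(q_-),\qquad c_1=\min_{[q_-,q_+]}G^0_q .
\]
We use left derivatives, so that $m$ is defined everywhere. Both $m$ and $R$ are bounded near $z_0$, and $\cQ m=\partial_sR$. For a large constant $c_2$ we have, almost everywhere,
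\begin{equation}\label{two}
m\geq-o(1),\qquad-c_2m-o(1)\leq R\leq-c_1m+o(1)\qquad\text{as }z\to z_0 .
\end{equation}
The upper bound for $R$ follows from $\cQ V+G\leq0$. On $\{V_s<0\}$ the lower bound follows from the equation. On $\{V_s=0\}$ it holds because $m=|q_-|>0$ there and $R$ is bounded.

\item Introduce the variables $(\xi,t)$ by
\[
x=x_0+\epsilon\xi,\qquad s=s_0+\epsilon\,\theta(x_0)\cdot\xi+\epsilon^2t .
\]
Let $m_\epsilon$ and $R_\epsilon$ be $m$ and $R$ in these variables on $\{|\xi|<\epsilon^{-1/2},\ |t|<\epsilon^{-1}\}$, and zero elsewhere. Inside this box $\cQ_\epsilon m_\epsilon=\partial_tR_\epsilon$, where $\cQ_\epsilon=\epsilon^2\cQ$. The coefficients of $\cQ_\epsilon$ are independent of $t$ and converge in $C^\infty_\loc$ to those of
\[
\cQ_0=\tfrac12a^{ij}(x_0)Z_i^0Z_j^0,\qquad Z_j^0=\partial_{\xi_j}+\theta_j^0(\xi)\partial_t,\qquad\theta^0_j(\xi)=\xi\cdot D\theta_j(x_0).
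\]
Along a subsequence, $m_\epsilon$ and $R_\epsilon$ converge weakly-$*$ in $L^\infty(\R^{d+1})$. By \eqref{two} the limits satisfy
\begin{equation}\label{limit}
\cQ_0m_0=\partial_tR_0,\qquad m_0\geq0,\qquad-c_2m_0\leq R_0\leq-c_1m_0 .
\end{equation}

\item Let $K(t)=e^{-t}1_{\{t>0\}}$, and let $*$ denote convolution in $t$. We claim that $K*m_\epsilon$ converges locally uniformly to a continuous version $H$ of $K*m_0$.

Take $\omega\in C_c^\infty(\R)$. On any fixed ball and for small $\epsilon$, the function $\omega*m_\epsilon$ is continuous, by integration by parts and continuity of $V$. It solves
\[
(\cQ_\epsilon+\partial_t^2)(\omega*m_\epsilon)=\omega'*R_\epsilon+\omega''*m_\epsilon .
\]
The operator is elliptic and the right side is bounded, both uniformly in $\epsilon$. Interior $W^{2,p}$ estimates give equicontinuity, so $\omega*m_\epsilon$ converges locally uniformly. Since $\sup|(K-\omega)*m_\epsilon|\leq C\|K-\omega\|_{L^1}$, the claim follows.

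On the line $\xi=0$ we have $m_\epsilon(0,t)\to(q_+-q_-)1_{\{t>0\}}$. Hence
\begin{equation}\label{trace}
H(0,t)=(q_+-q_-)(1-e^{-t})^+ .
\end{equation}

\item Since $K'=\delta_0-K$, we obtain from \eqref{limit} that
\[
H_t=m_0-H,\qquad\cQ_0H=R_0-K*R_0\leq-c_1m_0+c_2H .
\]
Therefore $H\geq0$ satisfies the linear inequality
\[
\cQ_0H+c_1H_t\leq(c_2-c_1)H .
\]
We have $H(0,0)=0$, and either $c_1>0$ or $d\theta^0=d\theta(x_0)\neq0$. Lemma~\ref{L:Prop}, applied to $\cQ_0$, gives $H(0,t)=0$ for small $t>0$. This contradicts \eqref{trace}.\qedhere
\end{enumerate}
\end{proof}

\subsection{Higher Regularity}

The set $\cC=\{V_\lambda<0\}$ is now open, and $\cQ V+G(x,s,V,V_s)=0$ there. The coefficient $c=G_q(x,s,V,V_s)$ is continuous. We use the following estimate, which is proved in Appendix~\ref{App:Lp}.

\begin{lem}\label{L:Lp}
Let $2\leq p<\infty$, and let $c_h\to c$ locally uniformly on $\cC$ as $h\to0$. Suppose $\partial_sv_h\in L^p_\loc$ for each $h$, and that $v_h$ and $\cQ v_h+c_h\partial_sv_h$ are bounded in $L^p_\loc(\cC)$. Then $\partial_sv_h$ is bounded in $L^p_\loc(\cC)$ as $h\to0$.
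\end{lem}

\begin{prop}\label{P:Smooth}
We have $V\in C^\infty(\cC)$.
\end{prop}

\begin{proof}
Write $V_k=\partial_s^kV$, and let $\delta_h$ be the difference quotient in $s$. By the mean value theorem, $\cQ\delta_hV+c_h\partial_s\delta_hV$ is locally bounded for suitable $c_h\to c$. Lemma~\ref{L:Lp} gives $V_2\in L^p_\loc$ for all $p<\infty$.

Let $k\geq1$, and suppose $V_1,\dots,V_{k+1}\in L^p_\loc$ for all $p<\infty$. Differentiating the equation $k$ times gives $\cQ V_k+cV_{k+1}=P_k$. Here $P_k$ is a polynomial in $V_2,\dots,V_k$ whose coefficients are smooth functions of $(x,s,V,V_1)$. Thus
\[
\cQ\delta_hV_k+c(x,s+h)\,\partial_s\delta_hV_k=\delta_hP_k-(\delta_hc)V_{k+1}.
\]
The right side is bounded in every $L^p_\loc$, so Lemma~\ref{L:Lp} gives $V_{k+2}\in L^p_\loc$. By induction, every $V_k$ belongs to every $L^p_\loc$.

Finally, $\cQ+\partial_s^2$ is elliptic, and $(\cQ+\partial_s^2)V_k=V_{k+2}-\partial_s^k[G(x,s,V,V_1)]$. If all $V_k$ belong to $W^{j,p}_\loc$ for all $p<\infty$, then so do these right sides. Hence all $V_k$ belong to $W^{j+2,p}_\loc$, and induction on $j$ finishes the proof.
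\end{proof}

\subsection{Strict Concavity}

\begin{prop}\label{P:Strict}
We have $V_{\lambda\lambda}>0$ on $\cC$.
\end{prop}

\begin{proof}
Let $\kappa_0=-F_y-\lambda F_u$, evaluated along $V$. Then $\partial_\lambda(F[V])=F_p+\kappa_0V_{\lambda\lambda}$, and so
\[
\partial_\lambda^2(F[V])=F_{pp}+\kappa_0V_{\lambda\lambda\lambda}+(\text{a smooth function})\,V_{\lambda\lambda}.
\]
The operator $(\lambda')^2\partial_\lambda^2$ equals $\partial_s^2$ or $\partial_s^2-\partial_s$, so it commutes with $\cP$. Since $F_{pp}\geq0$ and $c=\kappa_0/\lambda'-\gamma$, the function $\zeta=(\lambda')^2V_{\lambda\lambda}\geq0$ locally satisfies $\cQ\zeta+c\zeta_s\leq C\zeta$.

Suppose $\zeta(x_0,\lambda_0)=0$ at a point of $\cC$. Let $\lambda_1$ be the supremum of those $\lambda\geq\lambda_0$ for which $V(x_0,\cdot)$ is affine on $[\lambda_0,\lambda]$. It is finite, because the slope is negative and $V(x_0,\cdot)$ is bounded below. By Proposition~\ref{P:Kink}, $V_\lambda(x_0,\lambda_1)=V_\lambda(x_0,\lambda_0)<0$. Thus $(x_0,\lambda_1)\in\cC$, and $\zeta$ vanishes there. By Lemma~\ref{L:Prop}, $V(x_0,\cdot)$ remains affine beyond $\lambda_1$, a contradiction.
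\end{proof}

\begin{thm}\label{T:PDE}
Suppose Assumption~\ref{A} holds. Let $u$ be a viscosity solution of \eqref{HJB} with $\cL u(\cdot,0)$ locally bounded below. Then
\[
\cG=\{(x,y)\in O\times(0,\infty):\ \partial_y^-u(x,y)>\max(\lambda_*,u_y(x,\infty))\}
\]
is open, $u\in C^\infty(\cG)$, and $u_{yy}<0$ on $\cG$.
\end{thm}

\begin{proof}
Take $V$ from Proposition~\ref{P:Dual}. By Propositions~\ref{P:Kink}--\ref{P:Strict}, the map $(x,\lambda)\mapsto(x,-V_\lambda)$ is a smooth diffeomorphism of $\cC$ onto an open set. A point $(x,y)$ with $y>0$ lies in the image exactly when $u(x,\cdot)$ has a supergradient $\lambda$ at $y$ with $(x,\lambda)\in\cD$. So the image is $\cG$. On it, $u=V+\lambda y$ and $u_{yy}=-1/V_{\lambda\lambda}$.
\end{proof}

\begin{remark}
Affine half-lines must be excluded. For $\theta\equiv0$ and $F=-p-2y$, the function equal to $-y^2$ for $y\leq1$ and to $1-2y$ for $y\geq1$ is a viscosity solution which is not $C^2$.
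\end{remark}

\section{Optimal Stopping Times}\label{S:Stop}

\subsection{Construction of the Optimal Feedback}

We now return to (D) and (V). We apply Section~\ref{S:Reg} directly to their Lagrangians, so no comparison principle for \eqref{HJB} is needed.

\begin{thm}\label{T:Stop}
Let $f$ be admissible. Consider problem (V), or problem (D) under condition \eqref{C}. Then $\cB$ is open, and on $\cB$ the function $w$ is a $C^\infty$ solution of \eqref{HJB} with $w_{yy}<0$. For each $(x,y)\in\cB$, the equation
\begin{equation}\label{feedback}
dY=-dt+\alpha^*(X,Y)\cdot dW,\quad Y_0=y,\qquad\alpha^*=-\frac{\sigma^\top Dw_y-b\,w_y}{w_{yy}},
\end{equation}
has a unique strong solution up to the first time $\tau^*$ at which $Y$ reaches zero, and $(X,Y)$ stays in $\cB$ before $\tau^*$. Moreover, $\tau^*$ is the unique optimal stopping time for $w(x,y)$.
\end{thm}

\begin{proof}
For $\lambda>\lambda_*$, put $\Lambda_t=\lambda/M_t$ in (D) and $\Lambda_t=\lambda+2\eta t$ in (V). Define
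\[
V(x,\lambda)=\sup_{y\geq0}[w(x,y)-\lambda y]=\sup_{\E\tau<\infty}\E^x\Big[M_\tau f(X_\tau)-\int_0^\tau M_t\Lambda_t\,dt\Big].
\]
\begin{enumerate}
\item The process $M^{1+2\epsilon_0}$ is a supermartingale, so $M^*=\sup_tM_t$ is bounded in $L^{1+\epsilon_0}$, uniformly in $x$. Stopping times which do at least as well as $\tau=0$ satisfy $\E\tau\leq C$, locally uniformly in $\lambda$. For large $n$, replacing such a $\tau$ by $\tau\wedge n$ loses at most $2\|f\|_\infty\E[M^*;\tau>n]$, which tends to zero uniformly. So $V$ is the locally uniform limit of the continuous finite-horizon values.

The classical theory \cite[Section~2]{PS}, with the horizon sent to infinity, shows that
\[
N_t=M_tV(X_t,\Lambda_t)-\int_0^tM\Lambda
\]
is a supermartingale, and a martingale up to $\tau_\lambda=\inf\{t\geq0:V(X_t,\Lambda_t)=f(X_t)\}$. The process $V(X_t,\Lambda_t)$ is bounded. Letting $t\to\infty$ in $V=\E[N_{t\wedge\tau_\lambda}]$ shows that $\tau_\lambda$ has finite cost and is optimal. Any optimal time must stop in $\{V=f\}$, so it is at least $\tau_\lambda$.

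\item For smooth $\phi$, the drift of $M\phi(X,\Lambda)-\int M\Lambda$ is $M(\cP\phi+F[\phi])$. Hence $\cP V+F[V]\leq0$, with equality on $\{V>f\}$, in the viscosity sense. These relations are linear, so they also hold in distributions. At a point of $\{V=f\}$, a function touching $V$ from above also touches $f$. So $\cP V$ is locally bounded below as well as above. Since $V_\lambda<0$ implies $V>f$, the function $V$ is a dual solution on $\R^d\times(\lambda_*,\infty)$.

\item By Propositions~\ref{P:Kink}--\ref{P:Strict}, $T=-V_\lambda$ is continuous, and on $\{T>0\}$ it is smooth with $T_\lambda<0$. Optimality makes $-\E^x[\tau_\lambda]$ a subgradient of $V(x,\cdot)$. Thus $T=\E^x[\tau_\lambda]$ and $\{T>0\}=\{V>f\}$.

For $y=T(x,\lambda)$ it follows that $w(x,y)=V(x,\lambda)+\lambda y$, attained by $\tau_\lambda$. Any other optimizer is optimal for $V(x,\lambda)$. It is therefore at least $\tau_\lambda$ and has the same mean, so it equals $\tau_\lambda$.

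Since $V\geq f$, we have $T\to0$ as $\lambda\to\infty$. So the image of $\{T>0\}$ under $(x,\lambda)\mapsto(x,T)$ is the open set $\{0<y<\bar y(x)\}$, where $\bar y(x)=\lim_{\lambda\downarrow\lambda_*}T(x,\lambda)$. On this set $w$ is smooth, $w_{yy}<0$, and \eqref{HJB} holds by \eqref{Leg}.

\item We check that this set is $\cB$. In (V), deterministic times give $V\geq\lambda^2/(4\eta)-\|f\|_\infty$ for $\lambda<0$, so $\bar y=\infty$. In (D), $w(x,\cdot)$ is strictly increasing on $[0,\bar y(x))$, so the positive budgets in this interval bind. If $y\geq\bar y(x)$, then $\sup_{y'\leq y}w(x,y')\geq V(x,\lambda)$ for all $\lambda>0$. Letting $\lambda\downarrow0$ shows that $y$ does not bind.

\item Given $(x,y)\in\cB$, choose $\lambda$ with $T(x,\lambda)=y$, and put $Y_t=T(X_t,\Lambda_t)$ for $t\leq\tau_\lambda$. This process is continuous, positive before $\tau_\lambda$, and zero at $\tau_\lambda$. By the Markov property $Y_t+t=\E[\tau_\lambda\mid\mathcal F_t]$, so its drift is $-1$. By It\^o's formula its volatility is $\sigma^\top DT+\Lambda T_\lambda b$, which equals $\alpha^*(X,Y)$ by \eqref{Leg}. Pathwise uniqueness holds because $\alpha^*$ is locally Lipschitz on $\cB$.\qedhere
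\end{enumerate}
\end{proof}

This yields smooth feedback rules for the time-inconsistent criterion of \cite{Miller}.

\begin{cor}
Let $f$ be admissible, and let $g$ be continuous on $[0,\infty)$ with $g(y)\to-\infty$ as $y\to\infty$. In the setting of (V), define for square-integrable stopping times
\[
J_\eta[\tau]=\E^x[f(X_\tau)]+g(\E^x[\tau])-\eta\operatorname{Var}^x(\tau).
\]
For every $x$ and $\eta>0$, $J_\eta$ has a maximizer $\tau^\eta$, which is either zero or generated by \eqref{feedback}. Moreover, $J_0[\tau^\eta]\to\sup J_0$ as $\eta\to0$.
\end{cor}

\begin{proof}
The function $y\mapsto w(x,y)+\eta y^2+g(y)$ is continuous for $y>0$ and tends to $-\infty$. It is upper semicontinuous at $0$, because $\E\tau\to0$ implies $\E f(X_\tau)\to f(x)$. So it attains its maximum, and Theorem~\ref{T:Stop} applies if the maximizer is positive. Finally, $J_0[\tau^\eta]\geq J_\eta[\tau^\eta]\geq J_0[\tau]-\eta\operatorname{Var}(\tau)$ for every $\tau$.
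\end{proof}

\subsection{Necessity of the Curvature Condition}

We prescribe the stopping boundary and recover the payoff from it, following the representation of Bank and El Karoui \cite{BEK}. Given $0\leq\ell\in C_c^\infty(\R^d)$, set
\begin{equation}\label{payoff}
L_t=M_t\ell(X_t),\qquad\uL_t=\min_{[0,t]}L,\qquad f(x)=-\E^x\int_0^\infty\uL_t\,dt .
\end{equation}
By the strong Markov property, every finite stopping time satisfies
\begin{equation}\label{rep}
\E^x[M_\tau f(X_\tau)]=-\E^x\int_\tau^\infty\min_{[\tau,t]}L\ dt .
\end{equation}

\begin{lem}\label{L:Adm}
The payoff \eqref{payoff} is admissible.
\end{lem}

The proof is given in Appendix~\ref{App:Adm}.

\begin{thm}\label{T:Nec}
Suppose $d\theta(x_0)=0$, and either $\rho(x_0)<0$, or $\rho(x_0)=0$ and $d\geq3$. Then there are an admissible payoff $f$ and $y_1>0$ such that, in problem (D),
\[
w(x_0,y)=f(x_0)+y\qquad\text{for }0\leq y\leq y_1,
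\]
and no stopping time attains $w(x_0,y)$ for $0<y<y_1$.
\end{thm}

\begin{proof}
Since $d\theta(x_0)=0$, there is a quadratic polynomial $\psi$ with $\psi(x_0)=0$ and $\theta-D\psi=O(|x-x_0|^2)$. Choose $\ell$ with $\log\ell=\psi+|x-x_0|^2$ near $x_0$, and define $f$ by \eqref{payoff}. Start from $x_0$, so that $L_0=1$.
\begin{enumerate}
\item By \eqref{logM} and the law of the iterated logarithm, almost surely as $t\to0$,
\begin{align*}
\log L_t&=|X_t-x_0|^2-\int_0^t(\theta-D\psi)(X)\circ dX-\int_0^t\rho(X)\\
&=|X_t-x_0|^2-\rho(x_0)t+O(t^{1.4}).
\end{align*}
This is positive for small $t>0$ if $\rho(x_0)<0$. If $d\geq3$, the Dvoretzky--Erd\H{o}s test \cite{DE} gives $|W_t|\geq t^{0.6}$ for small $t$. Since $X_t-x_0=\sigma(x_0)W_t+O(t^{0.9})$, it is then positive also when $\rho(x_0)=0$.

Hence $\tau_1=\inf\{t>0:L_t\leq1\}$ is positive almost surely. It is at most the exit time from a ball containing the support of $\ell$, so it has all moments. Put $y_1=\E[\tau_1]$.

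\item By \eqref{rep}, every integrable stopping time satisfies
\[
\Gamma(\tau):=f(x_0)+\E[\tau]-\E[M_\tau f(X_\tau)]
=\E\Big[\int_0^\tau(1-\uL_t)\,dt+\int_\tau^\infty\big(\min_{[\tau,t]}L-\uL_t\big)dt\Big]\geq0 .
\]
If $\Gamma(\tau)=0$, then $L_\tau=\uL_\tau\leq1$. By Blumenthal's zero--one law, either $\tau=0$ almost surely or $\tau\geq\tau_1$ almost surely. So $\Gamma(\tau)>0$ whenever $0<\E[\tau]<y_1$.

\item We have $\Gamma(0)=\Gamma(\tau_1)=0$. For $0<\delta<y<y_1$, let $\tau=\tau_1$ on $\{W^1_\delta<k\}$ and $\tau=\tau_1\wedge\delta$ otherwise, with $k$ chosen so that $\E[\tau]=y$. Then $\Gamma(\tau)\leq\E[(L_{\tau_1\wedge\delta}-1)\tau_1]$, which tends to zero with $\delta$. Hence $w(x_0,y)=f(x_0)+y$, and by the previous step this value is not attained.\qedhere
\end{enumerate}
\end{proof}

\begin{cor}\label{C:iff}
For problem (D) with $d\geq3$, the following are equivalent.
\begin{enumerate}
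\item Condition \eqref{C} holds.
\item For every admissible payoff, $\cB$ is open and $w$ is $C^\infty$ with $w_{yy}<0$ on $\cB$.
\item For every admissible payoff, an optimal stopping time exists at every point of $\cB$.
\end{enumerate}
\end{cor}

\begin{proof}
Combine Theorems~\ref{T:Stop} and~\ref{T:Nec}. The budgets $0<y<y_1$ in the latter theorem bind.
\end{proof}

\section{Examples and Concluding Remarks}\label{S:Rem}

\subsection{Discounting and Risk Premia}

If $\theta\equiv0$, condition \eqref{C} says that $r>0$. An arbitrarily small discount rate therefore gives $C^\infty$ regularity on $\cB$.

At $r=0$ even $C^2$ regularity can fail, in any dimension. Take $X=W$ and $f(x)=\varphi(|x|^2)$ with $\varphi$ smooth and bounded. Choose $\varphi$ so that $\varphi''(1)<0$ and its concave envelope $\hat\varphi$ on $[0,\infty)$ equals $t$ on $[0,1]$ and $\varphi$ on $[1,\infty)$. Jensen's inequality gives $w(0,y)\leq\hat\varphi(d\cdot y)$. Exit times from balls, mixed with early stopping as in the last step of Theorem~\ref{T:Nec}, give equality. So $w_{yy}(0,\cdot)$ jumps at $y=1/d$.

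In the Black--Scholes model, let $X$ be the log-price, with $r>0$, volatility $\sigma$ and Sharpe ratio $b\geq0$. Then (D) prices a perpetual American claim subject to a constraint on the real-world expected holding time, and the put payoff is admissible. One computes $\rho=(1-b/\sigma)(r+b\sigma/2)$. Theorem~\ref{T:Stop} applies when $b<\sigma$, and Theorem~\ref{T:Nec} applies when $b>\sigma$.

\subsection{Other Non-linearities}

Theorem~\ref{T:PDE} also covers equations whose duals are not linear stopping problems. Let $\theta\equiv0$. A running cost $k(X_t,\E[\tau-t\mid\mathcal F_t])$ for anticipated waiting corresponds to $F=-p-k(x,y)$, and Assumption~\ref{A} holds with $\lambda_*=-\infty$ if $k_y>0$. A recursive utility with aggregator $\Phi$ corresponds to $F=-p+\Phi(x,u)$, and the assumption holds with $\lambda_*=0$ if $\Phi_u<0$. In both cases the theorem applies to any continuous viscosity solution with $\cL u(\cdot,0)$ locally bounded below. We have not proved the dynamic programming principle for these two examples.

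We leave open the case $d\theta(x_0)=0$, $\rho(x_0)=0$ of the criterion in dimensions one and two, as well as problems with several constraints or with control of $X$.

\appendix

\section{Proof of Lemma~\ref{L:Lp}}\label{App:Lp}

We use the Rothschild--Stein theorem \cite[Theorem~18]{RS}. Let $A=\frac12\sum_kE_k^2+E_0$, where the smooth vector fields $E_0,\dots,E_d$ satisfy H\"ormander's condition. If $v,Av\in L^p_\loc$ with $1<p<\infty$, then $E_kv$, $E_kE_lv$ ($k,l\geq1$) and $E_0v$ belong to $L^p_\loc$, with the corresponding interior estimate.

\begin{proof}[Proof of Lemma~\ref{L:Lp}]
Fix $z_0\in\cC$, and put $c_0=c(z_0)$ and $A=\cQ+c_0\partial_s$. This has the form above with $E_k=\sigma_{jk}Z_j$, and with $E_0-c_0\partial_s$ a combination of the $Z_j$. Either $c_0>0$, or some commutator $[Z_i,Z_j]=(\partial_i\theta_j-\partial_j\theta_i)\partial_s$ is non-zero at $z_0$. In both cases, near $z_0$, the field $\partial_s$ is a smooth combination of $E_0$, the $E_k$ and the $[E_k,E_l]$. So H\"ormander's condition holds, and for $v$ supported in a fixed neighborhood of $z_0$,
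\begin{equation}\label{RS}
\|\partial_sv\|_p+\sum_{i,j}\|Z_iZ_jv\|_p\leq C_p\big(\|Av\|_p+\|v\|_p\big).
\end{equation}
Choose a cutoff $\chi\geq0$, equal to one near $z_0$, such that $C_p|c_h-c_0|\leq\frac12$ on its support for small $h$. Since $Av_h\in L^p_\loc$, the quantity
\[
I_h=\|\chi^2\partial_sv_h\|_p+\sum_{i,j}\|\chi^2Z_iZ_jv_h\|_p
\]
is finite. Applying \eqref{RS} to $\chi^2v_h$ gives
\[
I_h\leq\tfrac12I_h+C\Big(1+\sum_j\|\chi Z_jv_h\|_p\Big).
\]
Each $Z_j$ is divergence-free. Integrating by parts along $Z_j$ in $\int\chi^p|Z_jv_h|^p$ and using H\"older's inequality, we get
\[
\|\chi Z_jv_h\|_p^2\leq C\|v_h\|_{L^p(\operatorname{supp}\chi)}\big(\|\chi^2Z_j^2v_h\|_p+\|\chi Z_jv_h\|_p\big).
\]
Thus $\|\chi Z_jv_h\|_p\leq C(1+\sqrt{I_h})$, and $I_h$ is bounded.
\end{proof}

\section{Proof of Lemma~\ref{L:Adm}}\label{App:Adm}

\begin{proof}[Proof of Lemma~\ref{L:Adm}]
Let $\tau_B$ be the exit time from an open ball containing the support of $\ell$. Its moments are bounded uniformly in $x$, and $0\leq\uL_t\leq\|\ell\|_\infty1_{\{t<\tau_B\}}$. Since $\uL_t$ is continuous in probability as a function of $x$, the payoff $f$ is bounded and continuous. It remains to show that
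\begin{equation}\label{goal}
\E^x[M_hf(X_h)]-f(x)\geq-Ch\qquad\text{for all }x\text{ and }0<h\leq1 .
\end{equation}
Indeed, this gives $(\cL-r)f\geq-C$ in the viscosity sense, and hence in distributions.
\begin{enumerate}
\item For $z=(x,\lambda)$ with $\lambda\geq0$, consider the diffusion $(X_t,\lambda/M_t)$. Put
\[
\phi(z)=\ell(x)-\lambda,\qquad\nu(z)=\sigma^\top D\ell(x)-\lambda b(x),
\]
so that $\nu$ is the volatility of $\phi$ along this diffusion. Let $S(z)$ be the expected time until $\phi\leq0$. Then $S\leq\E^x[\tau_B]\leq C$. We claim that
\begin{equation}\label{barrier}
|\nu|^2S\leq C\phi\qquad\text{on the bounded set }U=\{0\leq\lambda<\ell(x)\}.
\end{equation}
Fix $z\in U$ with $\delta=|\nu(z)|>0$. For $k\geq1$ consider
\[
\Psi=\phi-\frac{k\phi^2}{\delta^2}+|\nu-\nu(z)|^2\quad\text{on}\quad
U'=U\cap\Big\{\phi<\frac{\delta^2}{2k},\ |\nu-\nu(z)|<\frac\delta2\Big\}.
\]
On $U'$ the drift of $\Psi$ is at most $C_0-k/4$, with $C_0$ independent of $z$ and $k$. Fix $k$ so that this is at most $-1$.

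If $z\notin U'$, then \eqref{barrier} follows from $S\leq C$. Otherwise, note that $\Psi\geq0$ on $\overline{U'}$, and $\Psi\geq\delta^2/(4k)$ at exit points with $\phi>0$. So the expected exit time from $U'$ is at most $\phi(z)$, and the probability of leaving with $\phi>0$ is at most $4k\phi(z)/\delta^2$. Since $S$ and $\delta$ are bounded, \eqref{barrier} follows.

\item Let $\Delta=L_h-\uL_h$ and $z_h=(X_h,\uL_h/M_h)$, so that $z_0=(x,\ell(x))$. For $t\geq h$, the difference $\min_{[h,t]}L-\uL_t$ is at most $\Delta$, and it vanishes once $L$ has returned to $\uL_h$. By \eqref{rep},
\[
\E^x[M_hf(X_h)]-f(x)\geq-\E^x[\Delta\,S(z_h)].
\]
Now put $\delta=|\nu(z_0)|$. The volatility of $L$ is $M(\sigma^\top D\ell-\ell b)(X)$, which equals $\nu(z_0)$ at time zero. By the Burkholder--Davis--Gundy inequalities there is a random variable $N\geq1$, with all moments bounded uniformly in $x$ and $h$, such that
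\[
\Delta+\phi(z_h)\leq(\delta\sqrt h+h)N,\qquad|\nu(z_h)-\nu(z_0)|\leq\sqrt h\,N .
\]
Here we used $\phi(z_h)=\Delta/M_h$. If $\delta\leq\sqrt h$, then $\Delta S(z_h)\leq ChN$. If $\delta>\sqrt h$, then \eqref{barrier} gives
\[
\delta^2S(z_h)\leq C\phi(z_h)+ChN^2\leq C\delta\sqrt h\,N^2,
\]
so $\Delta S(z_h)\leq ChN^3$. Taking expectations proves \eqref{goal}.\qedhere
\end{enumerate}
\end{proof}

\end{document}
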